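# On the absolute monitorability of one-clock timed logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Runtime Verification, a property is *satisfaction monitorable* when some monitor confirms, after finitely many events, exactly the executions that satisfy it. Amara et al. identified the largest monitorable fragments of their timed μ-calculus $T^{lin}$, relative to their monitor language Mon. We study the *absolute* problem, in which monitors are arbitrary and need not even be computable.

We solve it for one-clock properties over time-divergent words. If such a property has any monitor, then it has a *finite* one: an alternating automaton with finitely many states and timestamp registers. The result covers the one-clock fragment of $T^{lin}$ with unrestricted fixpoint alternation, and one-clock alternating timed parity automata. The proof shows that the monitor exists, but gives no algorithm for finding it.

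We also establish three limits. First, for every $k$ there is a one-clock formula whose satisfaction can be monitored with $k$ registers and no fewer. Second, for $k\ge2$ these formulae have no monitor in Mon, so the known fragments are not absolutely maximal, even for one clock. Third, there is a two-clock formula whose satisfaction can be monitored by an algorithm but by no finite monitor.

## 1 Introduction

Runtime Verification (RV) checks a specification against a running system. A monitor reads the execution one event at a time and may announce an irrevocable verdict. Since it only ever sees a prefix, two questions arise. Which specifications can be monitored? And what kind of machine is needed to monitor them?

For untimed regular specifications, finite automata are enough, and the monitorable properties are captured by simple syntactic fragments [3, 6]. Amara et al. [1] carry this programme over to real time. They introduce the logic $T^{lin}$, which subsumes MTL and TPTL, and a monitor language Mon. They prove that the least-fixpoint fragment $ST^{lin}$ expresses every formula whose satisfaction can be monitored *in Mon*, and dually for violations. They explicitly make no claim about monitors outside Mon [1, Sect. 5.1].

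This leaves open whether a formula without a monitor in Mon is unmonitorable, or whether Mon is too weak. Consider two tasks of period 1, which can be told apart only by their phases, and the property

> "task 1 performs $a_1$, and later either $a_1$ occurs again or task 2 performs $a_2$."

A monitor with two clocks can follow both tasks and confirm this property. A *formula* needs only one clock. It follows each task separately, and orders their events by asserting that no $a_1$ ever occurs after the $a_2$. No finite prefix confirms that assertion. We show that Mon cannot monitor this property.

The example suggests that monitorable one-clock formulae might need ever more powerful monitors. Their satisfiability is undecidable, and they may be monitorable for reasons that involve infinite executions. Our main result is that one finite model nevertheless suffices for all of them.

**Contributions.** All results are over time-divergent timed words.

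- A one-clock property that has an arbitrary sound and satisfaction-complete monitor has a finite one, and likewise for violations (Theorem 5.9). Finite monitors amount to Mon with recursion variables that take timestamp arguments. No restriction is placed on fixpoint alternation or on the parity condition. The construction is not effective.
- The number of registers cannot be bounded. For each $k$, some alternation-free one-clock formula needs exactly $k$ (Theorem 6.3).
- For $k\ge2$, that formula has no sound and satisfaction- or violation-complete monitor in Mon, and no equivalent in the monitorable fragment of [1] (Theorem 6.4).
- The main theorem fails for two clocks (Theorem 6.5).

The central step is Proposition 5.5. After a bounded look-ahead, all the truth assignments that remain possible for the pending obligations have a common lower bound, however many obligations there are. Its proof rests on a Helly-type lemma about subwords (Lemma 5.4).

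**Outline.** Section 2 gives the preliminaries. Sections 3 and 4 define one-clock properties and monitors. Section 5 proves the main theorem, and Section 6 its three limits. Sections 7 and 8 discuss related work and conclude.

**Proofs.** The proof of Lemma 5.6 is in Appendix A. All other proofs follow their statements.

## 2 Preliminaries

### 2.1 Timed Words

Let $\mathit{Act}$ be a finite set of actions. We write a timed word as a sequence $(d_1,a_1)(d_2,a_2)\cdots$ of delays $d_i\ge0$ and actions. Its $i$-th event has timestamp $t_i=d_1+\dots+d_i$. Concatenation is concatenation of such sequences. The set of infinite words with unbounded timestamps is $\Omega$, and a *property* is a subset of $\Omega$.

A *round* is a finite word of duration at least 1. Cut $\pi\in\Omega$ greedily into shortest possible rounds. We write $\pi{\restriction}N$ for the prefix made of the first $N$ of them.

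A *warp* is an increasing bijection $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f(t+1)=f(t)+1$. It acts on timed words by replacing each $t_i$ with $f(t_i)$. Warps permute $\Omega$ and preserve prefixes. They also preserve every comparison between a time difference and an integer.

### 2.2 Subwords

A *subword* is obtained by deleting letters. We use two forms of Higman's lemma [8] over a finite alphabet:

- every subword-closed language is defined by finitely many forbidden subwords;
- every decreasing sequence of subword-closed languages is eventually constant.

### 2.3 The Logic $T^{lin}$

The terms of $T^{lin}$ [1] are

$$\phi::=\mathsf{tt}\mid\mathsf{ff}\mid X\mid\phi\wedge\phi\mid\phi\vee\phi\mid\langle a\rangle\phi\mid x\ \mathsf{in}\ \phi\mid\langle g\rangle\phi\mid\min(X,\phi)\mid\max(X,\phi).$$

The term $\langle a\rangle\phi$ requires the current action to be $a$ and $\phi$ to hold at the next event. For a set $A$ of actions, $\langle A\rangle\phi$ is the corresponding disjunction. The binder $x\ \mathsf{in}\ \phi$ stores the current timestamp in $x$. The term $\langle g\rangle\phi$ requires both $\phi$ and the guard $g$, which is a Boolean combination of comparisons of $x$ or $x-y$ with natural numbers.

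*Formulae* are closed terms in which an action modality separates each recursion variable from its binder. Recursion variables take no arguments, so returning to $X$ discards every timestamp bound since the binder of $X$.

The fragment $ST^{lin}$ has no $\max$, the fragment $VT^{lin}$ has no $\min$, and $MT^{lin}$ is their union. In Section 6.2 we use two results of [1, Sects. 5.4 and 5.5]:

- Every formula of $VT^{lin}$ has a sound and violation-complete monitor.
- Every formula with a sound and satisfaction-complete monitor in Mon agrees on $\Omega$ with a formula of $ST^{lin}$.

## 3 One-Clock Properties

A *test* $x\sim n$ abbreviates $y\ \mathsf{in}\ \langle y-x\sim n\rangle\mathsf{tt}$, and we treat tests as atoms. The *closure* of a subterm is obtained by replacing its free recursion variables with the fixpoint terms that bind them, until none is left.

**Definition 3.1.** A formula *has $h$ clocks* if its guards occur only in tests, and the closure of each subterm has at most $h$ free timestamp variables.

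The compilers of [1] map MTL and one-variable TPTL to one-clock formulae, once their guards are written as tests.

Our proof uses only two features of one-clock formulae, which we now isolate. Fix an integer $c\ge1$ and let $V=[0,c]\cup\{\infty\}$. Let $x\oplus d$ be $x+d$ if this is at most $c$, and $\infty$ otherwise. The *region* $[x]$ of $x\in V$ is the set of the form $\{n\}$, $(n,n+1)$ or $\{\infty\}$ that contains it. A real number above $c$ has region $\{\infty\}$.

**Definition 3.2.** A *one-clock system* consists of a finite set $Q$, a function $\delta$, and maps $\tau_\pi:V\to2^Q$ for $\pi\in\Omega$, such that:

- **(S1)** $\tau_{(d,a)\pi}(x)=\delta\big(a,[x\oplus d],\tau_\pi(x\oplus d),\tau_\pi(0)\big)$;
- **(S2)** $\tau_{f\pi}(-f(-x))=\tau_\pi(x)$ for every warp $f$, where $\infty$ is left fixed.

A *one-clock property* is a set $\{\pi\in\Omega: q_0\in\tau_\pi(0)\}$ with $q_0\in Q$.

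Intuitively, $\tau_\pi(x)$ is the set of obligations that $\pi$ fulfils when the clock starts at $x$. Replacing each $\tau_\pi(x)$ with its complement shows that one-clock properties are closed under complement.

**Proposition 3.3.** *One-clock formulae and one-clock alternating timed parity automata define one-clock properties.*

*Proof.* Let $c$ bound the constants. For an automaton, let $\tau_\pi(x)$ be the set of states from which $\pi$ is accepted with initial clock value $x$. Condition (S1) is its transition rule.

For a formula, let $Q$ be the set of closures of its subterms. Put $\psi\in\tau_\pi(x)$ if $\psi$ holds on $\pi$ when its free variable, if any, records a time $x$ units before the origin. Unfold the fixpoints of $\psi$ until every branch ends in an atom or an action modality. The truth of $\psi$ on $(d,a)\pi$ is then a Boolean function of $a$, of tests, and of the truth on $\pi$ of members of $Q$. The free variable of each such member is either that of $\psi$ or one bound at the first event. This gives (S1).

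In both cases, acceptance depends only on the actions and on the outcomes of clock tests. So all values above $c$ behave alike, and (S2) holds. ∎

## 4 Monitors

### 4.1 Arbitrary Monitors

An arbitrary satisfaction monitor is given by the set of finite words on which it says *yes*. It *accepts* $\pi$ if it says *yes* on a prefix of $\pi$. It is *sound and satisfaction complete* for $L$ if the words of $\Omega$ that it accepts are exactly those of $L$. In this paper, both soundness and completeness concern time-divergent words only.

**Definition 4.1.** A finite word $p$ is *good* for $L$ if $p\Omega\subseteq L$. The property $L$ is *absolutely satisfaction monitorable* if each of its words has a good prefix. It is *absolutely violation monitorable* if $\Omega\setminus L$ is absolutely satisfaction monitorable.

Thus $L$ is absolutely satisfaction monitorable iff some arbitrary monitor is sound and satisfaction complete for it.

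### 4.2 Finite Monitors

**Definition 4.2.** A *finite monitor with $K$ registers* has finitely many states, one of them initial, and $K$ timestamp registers, initially 0. It also has a finite set of guards over the registers and the current timestamp.

A *move* consists of a new state and, for each register, a choice of new content: the old content of some register, or the current timestamp. The transition function maps a state, an action and the truth values of the guards to a positive Boolean combination of moves, possibly *true* or *false*.

A *thread* is a state together with register contents. The monitor maintains a positive Boolean combination of threads. On each event, it replaces every thread with the combination given by its transition. It says *yes* once the combination is true regardless of the remaining threads.

We describe finite monitors as games, in which Prover resolves disjunctions and Refuter resolves conjunctions. By König's lemma, the monitor accepts iff Prover can force *true*. A bounded number of choices between two events can be compiled into one transition. A *finite monitor for $L$* is one that is sound and satisfaction complete for $L$.

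## 5 Monitorability of One-Clock Properties

Throughout this section, fix a one-clock system and the property $L=\{\pi: q_0\in\tau_\pi(0)\}$.

### 5.1 Setting the Framework

**Vectors.** A *support* is a finite set $X\subseteq V$, and a *vector* on $X$ is a map $u:X\to2^Q$. We write $\pi[X]$ for the restriction of $\tau_\pi$ to $X$. Vectors of this form are *realisable*.

For an event $\ell=(d,a)$, let $X\ell=\{x\oplus d:x\in X\}\cup\{0\}$. For a vector $u$ on $X\ell$, define a vector on $X$ by

$$\mathrm{pre}_\ell(u)(x)=\delta\big(a,[x\oplus d],u(x\oplus d),u(0)\big).$$

Both notations extend to finite words $p$, and (S1) gives $(p\pi)[X]=\mathrm{pre}_p(\pi[Xp])$.

The vectors that remain *possible* after reading $p$ form the set

$$\mathrm{Poss}(X,p)=\{(p\pi)[X]:\pi\in\Omega\}.$$

For $Y\subseteq X$ we have

$$\mathrm{Poss}(X,pp')=\mathrm{pre}_p\big(\mathrm{Poss}(Xp,p')\big)\subseteq\mathrm{Poss}(X,p),\tag{1}$$

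$$\mathrm{Poss}(Y,p)=\{u|_Y:u\in\mathrm{Poss}(X,p)\}.\tag{2}$$

**Codes.** We use the region words of [12, 14]. Group the finite values of $X$ by fractional part. List these *columns* by increasing fractional part, followed by the column $\{\infty\}$ if $\infty\in X$. The *code* of a vector $u$ has one letter for each column $C$, namely $\{([x],u(x)):x\in C\}$. Codes are words over a finite alphabet $\Gamma$, and a vector on a given support is determined by its code. Put $m=|\Gamma|$.

Suppose that vectors on $X$ and on $X'$ have the same code. Then there is a warp $f$ such that $x\mapsto-f(-x)$ maps $X$ onto $X'$, column by column. By (S2), $\pi[X]$ and $(f\pi)[X']$ have the same code for every $\pi$. Hence $\mathrm{Poss}(X,p)$ and $\mathrm{Poss}(X',fp)$ have the same codes. We call this fact *transfer*.

**Approximation.** For vectors on $X$, write $u\to v$ if there is $\pi\in\Omega$ with $\pi[X]=u$ and $v\in\mathrm{Poss}(X,p)$ for every prefix $p$ of $\pi$. Let $\sqsubseteq$ be the transitive closure of $\to$. It relates only realisable vectors, and it is reflexive on them. Lower bounds always refer to $\sqsubseteq$.

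**Example 5.1.** Suppose there are at least two actions and a single obligation. If it is "eventually $a$", then false is strictly below true. If it is "infinitely often $a$", each truth value is below the other. If it is "the first action is $a$", the two values have no common lower bound, but only one of them remains possible after one event.

**Lemma 5.2.**

1. *If $u\sqsubseteq v$ on $X$ and $Y\subseteq X$, then $u|_Y\sqsubseteq v|_Y$.*
2. *If $u\sqsubseteq v$ on $Xp$, then $\mathrm{pre}_p(u)\sqsubseteq\mathrm{pre}_p(v)$.*
3. *Whether $u\sqsubseteq v$ depends only on the codes of $u$ and $v$. Moreover, there is $\kappa\ge1$ such that $u\sqsubseteq v$ whenever $u|_Y\sqsubseteq v|_Y$ for every union $Y$ of at most $\kappa$ columns.*
4. *Let $L$ be absolutely satisfaction monitorable. If $u\sqsubseteq v$ on $\{0\}$ and $q_0\in u(0)$, then $q_0\in v(0)$.*

*Proof.* It suffices to prove items 1, 2 and 4 for $\to$. Let $\pi$ witness $u\to v$. Then $\pi$ witnesses item 1 by (2), and $p\pi$ witnesses item 2 by (1). In item 4, $\pi$ is in $L$ and so has a good prefix. Some extension of this prefix has vector $v$, hence $q_0\in v(0)$.

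The first claim of item 3 follows by transfer. We may therefore view $\sqsubseteq$ as a language over $\Gamma\times\Gamma$. It is subword closed by item 1. Take $\kappa$ to bound the lengths of its finitely many forbidden subwords. ∎

### 5.2 Common Lower Bounds

We first treat a fixed number of possible vectors.

**Lemma 5.3.** *There is $N_0\ge1$ such that, for every support $X$ and every concatenation $p$ of $N_0$ rounds, any $m$ members of $\mathrm{Poss}(X,p)$ have a common lower bound.*

*Proof.* A tuple of $m$ vectors on one support is coded by a word over $\Gamma^m$. Let $E_N$ be the set of codes of $m$-tuples from $\mathrm{Poss}(X,p)$, where $X$ is any support and $p$ is any concatenation of $N$ rounds. The sets $E_N$ are subword closed by (2) and decreasing by (1). Choose $N_0\ge1$ with $E_{N_0}=E_{N_0+1}$.

Let $\bar u$ be a tuple on $X$ with code in $E_{N_0}$. Its code is also in $E_{N_0+1}$. By transfer, its members lie in $\mathrm{Poss}(X,p_1p')$ for some round $p_1$ and some concatenation $p'$ of $N_0$ rounds. By (1), $\bar u=\mathrm{pre}_{p_1}(\bar u')$ for a tuple $\bar u'$ on $Xp_1$ whose code is again in $E_{N_0}$.

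Iterating gives rounds $p_1,p_2,\dots$ such that the members of $\bar u$ lie in $\mathrm{Poss}(X,p_1\cdots p_n)$ for all $n$. The word $\pi=p_1p_2\cdots$ is in $\Omega$, and $\pi[X]\to u$ for each member $u$ of $\bar u$. ∎

The set $\mathrm{Poss}(X,p)$ can grow with $X$. Merging its members $m$ at a time would therefore consume an unbounded amount of look-ahead. The next lemma shows that a bounded depth of merging is enough.

**Lemma 5.4.** *There is $r$, depending only on $m$ and $\kappa$, with the following property. Let $P_0\subseteq\dots\subseteq P_r$ be non-empty sets of realisable vectors on a support $X$. Suppose that, for each $i<r$, any $m$ members of $P_i$ have a common lower bound in $P_{i+1}$. Then all the members of $P_0$ have a common lower bound.*

*Proof.* Identify vectors with their codes, and number the columns $1,\dots,n$. Let $B$ be the number of non-empty words of length at most $\kappa$ over $\Gamma^\kappa$. Put $D=B+1$ and $r=\kappa D$.

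For $1\le j\le\kappa$ and $0\le e\le D$, call a partial map $\sigma$ from columns to $\Gamma$ *$(j,e)$-viable* if below every $v\in P_{jD-e}$ there is some $u\in P_{jD}$ that extends $\sigma$. The empty map is $(j,0)$-viable.

*Extension.* Let $\sigma$ be $(j,e)$-viable with $e<D$, and let $x$ be a column outside its domain. We claim that $\sigma\cup\{x\mapsto\gamma\}$ is $(j,e+1)$-viable for some $\gamma\in\Gamma$.

Otherwise, choose a counterexample $v_\gamma\in P_{jD-e-1}$ for each $\gamma$. These $m$ vectors have a common lower bound in $P_{jD-e}$. Below it lies some $u\in P_{jD}$ that extends $\sigma$. For $\gamma=u(x)$, this contradicts the choice of $v_\gamma$.

*Construction.* We scan the columns from left to right. We define labels $\lambda(x)=(\lambda_1(x),\dots,\lambda_\kappa(x))\in\Gamma^\kappa$ and a set $Z$ of columns, initially empty. The invariant is that each $\lambda_j|_Z$ is $(j,|Z|)$-viable.

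At column $x$, choose each $\lambda_j(x)$ so that $\lambda_j|_{Z\cup\{x\}}$ is $(j,|Z|+1)$-viable. Add $x$ to $Z$ exactly when $\lambda(1)\cdots\lambda(x)$ has a subword of length at most $\kappa$ that $\lambda(1)\cdots\lambda(x-1)$ lacks. This happens at most $B$ times, so $|Z|<D$ throughout and the construction never blocks.

Write $Z$ for the final set. For every column $x$ and every $j$, we obtain:

$(\ast)$ Below every $v\in P_{(j-1)D}$ there is some $u\in P_{jD}$ that agrees with $\lambda_j$ at $x$ and at all columns of $Z$ before $x$.

*Verification.* The word $\lambda_\kappa$ codes a vector on $X$. We show that $\lambda_\kappa\sqsubseteq v$ for every $v\in P_0$. By Lemma 5.2(3), it suffices to check this on columns $x_1<\dots<x_h$ with $1\le h\le\kappa$.

Let $z_1<\dots<z_h$ be the leftmost occurrence of $\lambda(x_1)\cdots\lambda(x_h)$ as a subword of $\lambda$. Then $z_i\le x_i$. Also $z_i\in Z$, because the subword $\lambda(x_1)\cdots\lambda(x_i)$ first appears at column $z_i$. Put

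$$Y_i=\{z_1<\dots<z_i<x_{i+1}<\dots<x_h\}\qquad(0\le i\le h).$$

Let $u_0=v$. For $i=1,\dots,h$, apply $(\ast)$ with $x=x_i$ and $j=\kappa-h+i$. This gives $u_i\in P_{jD}$ with $u_i\sqsubseteq u_{i-1}$, such that $u_i$ agrees with $\lambda_j$ on $z_1,\dots,z_i,x_i$.

Since $\lambda(z_i)=\lambda(x_i)$, we have $u_i(z_i)=u_i(x_i)$. Hence, as codes,

$$u_i|_{Y_i}=u_i|_{Y_{i-1}}\sqsubseteq u_{i-1}|_{Y_{i-1}}.$$

Chaining these relations yields

$$\lambda_\kappa|_{Y_0}=\lambda_\kappa|_{Y_h}=u_h|_{Y_h}\sqsubseteq v|_{Y_0}.\qquad∎$$

**Proposition 5.5.** *There is $N\ge1$ such that, for every support $X$ and every $\pi\in\Omega$, the set $\mathrm{Poss}(X,\pi{\restriction}N)$ has a common lower bound.*

*Proof.* Take $N=rN_0$ and $P_i=\mathrm{Poss}\big(X,\pi{\restriction}((r-i)N_0)\big)$. These sets increase with $i$.

For $i<r$, write $\pi{\restriction}((r-i)N_0)=pp'$, where $p'$ consists of the last $N_0$ rounds. By (1), any $m$ members of $P_i$ are the images under $\mathrm{pre}_p$ of members of $\mathrm{Poss}(Xp,p')$. The latter have a common lower bound $w$ by Lemma 5.3.

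Since $w$ is realisable, $\mathrm{pre}_p(w)$ is in $\mathrm{Poss}(X,p)=P_{i+1}$. It lies below the $m$ given vectors by Lemma 5.2(2). Lemma 5.4 now applies. ∎

### 5.3 Monitor Synthesis

Fix $N$ as in Proposition 5.5. Registers *describe* a support $Y$ if they hold the origin $t$ of the remaining word, and the time $t-y$ for each finite $y\in Y$.

**Lemma 5.6.** *For every code there is a finite monitor with the following property. Let $w$ be a vector with that code, on a support $Y$. Started with registers describing $Y$, the monitor accepts $\pi\in\Omega$ iff $w$ is a lower bound of $\mathrm{Poss}(Y,\pi{\restriction}N)$.*

We now define a monitor $M$. Its positions are pairs $(Y,w)$, where $Y$ is a support with at most $\kappa$ columns and $w$ is a vector on $Y$. At such a position, Prover claims that $w\sqsubseteq\pi[Y]$ for the remaining word $\pi$.

Initially $Y=\{0\}$, and Prover chooses $w$ with $q_0\in w(0)$. At each position she has two options.

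- **Stop.** The monitor of Lemma 5.6 is run on the remaining word.
- **Continue.** On the next event $\ell$, Prover chooses a vector $w'$ on $Y\ell$ with $w\sqsubseteq\mathrm{pre}_\ell(w')$, and loses if there is none. Refuter chooses a union $Y'$ of at most $\kappa$ columns of $Y\ell$. The new position is $(Y',w'|_{Y'})$.

This is a finite monitor. Its state holds the code of $w$, and at most $\kappa(c+1)+1$ registers describe $Y$. Guards determine the regions and columns of $Y\ell$. The legal moves then depend only on codes, by Lemma 5.2(3). Only finitely many monitors from Lemma 5.6 are needed.

**Proposition 5.7 (Soundness).** *If $L$ is absolutely satisfaction monitorable, then every word of $\Omega$ accepted by $M$ is in $L$.*

*Proof.* We show that if Prover wins from $(Y,w)$ on $\pi$, then $w\sqsubseteq\pi[Y]$. The proof is by induction on the height of her finite strategy tree.

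If she stops, the claim holds because $\pi[Y]\in\mathrm{Poss}(Y,\pi{\restriction}N)$.

Suppose she continues with $w'$, and write $\pi=\ell\pi'$. By induction, $w'|_{Y'}\sqsubseteq\pi'[Y']$ for every choice $Y'$ of Refuter. Lemma 5.2(3) gives $w'\sqsubseteq\pi'[Y\ell]$. By Lemma 5.2(2),

$$w\sqsubseteq\mathrm{pre}_\ell(w')\sqsubseteq\mathrm{pre}_\ell(\pi'[Y\ell])=\pi[Y].$$

At the initial position, Lemma 5.2(4) then yields $\pi\in L$. ∎

For completeness, Prover does not play the true vectors, which she may never be able to certify. She plays the vectors of a fictitious execution supplied by Proposition 5.5.

**Proposition 5.8 (Completeness).** *$M$ accepts every word of $\Omega$ that has a good prefix for $L$.*

*Proof.* Let the word be $p\pi$, where $p=\ell_1\cdots\ell_n$ is good. Put $X_i=\{0\}\ell_1\cdots\ell_i$. Let $u_n$ be a common lower bound of $\mathrm{Poss}(X_n,\pi{\restriction}N)$. It is realisable, say $u_n=\rho[X_n]$.

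Define $u_{i-1}=\mathrm{pre}_{\ell_i}(u_i)$. All these vectors are realisable, and $u_0=(p\rho)[\{0\}]$. Since $p$ is good, $q_0\in u_0(0)$.

Prover starts with $u_0$. After $i$ events, she keeps the position in the form $(Y,u_i|_Y)$ with $Y\subseteq X_i$. For $i<n$, she continues with the restriction of $u_{i+1}$ to $Y\ell_{i+1}$. This move is legal, because its image under $\mathrm{pre}_{\ell_{i+1}}$ is the realisable vector $u_i|_Y$.

After $n$ events she stops. By (2) and Lemma 5.2(1), $u_n|_Y$ is a lower bound of $\mathrm{Poss}(Y,\pi{\restriction}N)$, so she wins. ∎

### 5.4 Maximality

**Theorem 5.9.** *Let $L\subseteq\Omega$ be a one-clock property. In particular, $L$ may be defined by a one-clock formula of $T^{lin}$ or by a one-clock alternating timed parity automaton.*

1. *$L$ is absolutely satisfaction monitorable iff there is a finite monitor for $L$.*
2. *$L$ is absolutely violation monitorable iff there is a finite monitor for $\Omega\setminus L$.*

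*Proof.* A finite monitor is a special case of an arbitrary one. The other direction of item 1 follows from Propositions 5.7 and 5.8. Item 2 follows by closure under complement. ∎

**Remark 5.10.** The constants $\kappa$ and $N_0$, and the finite table that defines $\sqsubseteq$, come from Higman's lemma. The proof does not compute them.

## 6 Limits of Finite Monitoring

### 6.1 The Number of Registers

The *track* of a position consists of that position, then the first position exactly one time unit later, and so on for as long as such positions exist. *Track $j$* is the track of position $j$. One clock suffices to follow a track:

$$\begin{aligned}
\mathsf{Next}(Z)&=x\ \mathsf{in}\ \langle\mathit{Act}\rangle\min\big(X,(x=1\wedge Z)\vee(x<1\wedge\langle\mathit{Act}\rangle X)\big),\\
\mathsf{Some}(\psi)&=\min(Z,\psi\vee\mathsf{Next}(Z)).
\end{aligned}$$

For a formula $\psi$, $\mathsf{Some}(\psi)$ says that $\psi$ holds somewhere on the current track.

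Fix $k\ge1$ and $\mathit{Act}=\{o,a_1,\dots,a_k\}$. For $1\le j\le k$, put

$$\begin{aligned}
G_j&=\max(X,\langle\mathit{Act}\setminus\{a_1,\dots,a_{j-1}\}\rangle X),& A_j&=\langle\mathit{Act}\rangle^{j-1}\mathsf{Some}(\langle a_j\rangle G_j),\\
F_j&=\min(X,\langle a_j\rangle\mathsf{tt}\vee\langle\mathit{Act}\rangle X),& B_j&=\langle\mathit{Act}\rangle^{j-1}\mathsf{Some}(\langle a_j\rangle(G_j\wedge F_j)).
\end{aligned}$$

The following formula has one clock and is alternation free:

$$\phi_k=(A_1\wedge\dots\wedge A_k)\vee\bigvee_{h<k}(A_1\wedge\dots\wedge A_{h-1}\wedge B_h).$$

A *witness* is a sequence of positions $p_1<\dots<p_h$, with $1\le h\le k$, such that:

- each $p_j$ lies on track $j$ and carries $a_j$;
- either $h=k$, or $a_h$ occurs again after $p_h$.

In a shortest witness, $p_j$ is the last occurrence of $a_j$ for every $j<h$. Otherwise $p_1,\dots,p_j$ would be a shorter witness.

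**Lemma 6.1.** *A word satisfies $\phi_k$ iff it has a witness.*

*Proof.* Suppose that a disjunct holds, and let $p_j$ be the position supplied by its $j$-th conjunct. No $a_{j-1}$ follows $p_j$, so $p_{j-1}<p_j$. These positions form a witness.

Conversely, take a shortest witness. For $i<j\le h$, no $a_i$ follows $p_j$. So $A_1,\dots,A_h$ hold, and $B_h$ holds if $h<k$. ∎

In particular, $\phi_2$ is the property from the introduction.

For the lower bounds, fix $n\ge1$ and put $g=1/(kn)$. For $\mathbf i\in\{0,\dots,n-1\}^k$ and $\beta\in\mathit{Act}^\omega$, define a word $\pi(\mathbf i,\beta)$ as follows.

- Its first $k$ events carry $o$, and the $j$-th occurs at time $((j-1)n+i_j)g$.
- The letters of $\beta$ follow at times $1,1+g,1+2g,\dots$

Call a subset of $\mathit{Act}^\omega$ *open* if each of its members has a prefix all of whose extensions are members.

**Lemma 6.2.** *Let $\mathcal F$ be a finite family of open sets, and let $b\in\mathbb N$. Suppose that, for words $\beta$ beginning with $o^b$, the truth of $\phi_k$ on $\pi(\mathbf i,\beta)$ depends only on $\mathbf i$ and on which members of $\mathcal F$ contain $\beta$. Then $|\mathcal F|\ge n^k$.*

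*Proof.* List the tuples in lexicographic order as $\mathbf i_1<\dots<\mathbf i_{n^k}$. We define words $\beta_t$, each with finitely many letters other than $o$, starting with $\beta_0=o^\omega$.

Choose a prefix of $\beta_{t-1}$ of length at least $b$ that contains all its letters other than $o$. Make it long enough to guarantee membership in every set of $\mathcal F$ that contains $\beta_{t-1}$. Let $s$ be the first coordinate where $\mathbf i_t$ differs from $\mathbf i_{t-1}$, with $s=1$ if $t=1$. Obtain $\beta_t$ by writing $a_s,\dots,a_k$, in this order, after that prefix. Each $a_j$ is placed on track $j$ of $\pi(\mathbf i_t,\cdot)$.

The last occurrences of $a_1,\dots,a_k$ form a witness in $\pi(\mathbf i_t,\beta_t)$.

We claim that $\pi(\mathbf i_t,\beta_{t-1})$ has no witness. This is clear for $t=1$. For $t>1$, suppose that $p_1,\dots,p_h$ is a shortest one. For $j<h$, the position $p_j$ carries the last $a_j$, so $\mathbf i_t$ and $\mathbf i_{t-1}$ agree in coordinate $j$.

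Now consider the occurrences of $a_h$ after the last $a_{h-1}$, or all of them if $h=1$. They were written for strictly increasing values of coordinate $h$, ending with its value in $\mathbf i_{t-1}$. The position $p_h$ is one of them, and it can be the last only if $h=k$. Hence $\mathbf i_t\le\mathbf i_{t-1}$, a contradiction.

So $\beta_t$ belongs to every member of $\mathcal F$ that contains $\beta_{t-1}$, and to at least one more. This happens $n^k$ times. ∎

**Theorem 6.3.** *The formula $\phi_k$ has a finite monitor with $k$ registers, and none with fewer.*

*Proof.* For the upper bound, register $j$ holds the latest timestamp on track $j$, and Prover guesses a witness.

Now take a finite monitor for $\phi_k$ with $s$ states and $K$ registers. After the first $k$ events of $\pi(\mathbf i,\beta)$, all register values lie in $\{0,g,\dots,1-g\}$. There are at most $s(kn)^K$ threads with such values. Each accepts an open set of continuations $\beta$. Acceptance of $\pi(\mathbf i,\beta)$ depends only on $\mathbf i$ and on which of these threads accept $\beta$.

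Lemma 6.2 gives $s(kn)^K\ge n^k$ for all $n$. Hence $K\ge k$. ∎

### 6.2 The Language Mon

Monitors in Mon may use any number of timestamp variables, so Theorem 6.3 does not exclude them. Their weakness is that recursion discards those variables.

**Theorem 6.4.** *For $k\ge2$, no formula of $MT^{lin}$ agrees with $\phi_k$ on $\Omega$. No monitor in Mon is sound and satisfaction or violation complete for $\phi_k$.*

*Proof.* The word $\pi(\mathbf i,o^\omega)$ violates $\phi_k$, but each of its prefixes has an extension that satisfies $\phi_k$. So $\phi_k$ is not absolutely violation monitorable. By the results recalled in Section 2.3, it remains to exclude an equivalent formula $\psi\in ST^{lin}$. Let $C\ge1$ bound the constants of $\psi$.

On a word $\pi(\mathbf i,\beta)$, a *goal* is a triple $(\theta,\nu,j)$. Here $\theta$ is a subterm of $\psi$, $j$ is a position, and $\nu$ assigns timestamps at most $t_j$ to the variables bound above $\theta$. The semantics expands each goal into a positive Boolean combination of goals. A recursion variable expands to its binder, with $\nu$ restricted accordingly. All fixpoints are least fixpoints and branching is finite, so a goal is true iff a finite expansion proves it.

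Call a goal *stale* if $\theta$ is a fixpoint term, $t_j>C$, and all values of $\nu$ are below $t_j-C$. Comparisons between these values and timestamps from position $j$ onwards have fixed outcomes. So the truth of a stale goal depends only on $\theta$, $j$, $\beta$, and the atomic guards of $\psi$ that $\nu$ satisfies. For fixed $T$, the stale goals with $t_j\le T$ therefore define $O(n)$ open sets of words $\beta$, over all $\mathbf i$ together.

We claim that a sequence of expansion steps from $(\theta,\nu,j)$ that stays inside $\theta$ and meets no stale goal cannot pass time $t_j+|\theta|C$. The proof is by induction on $\theta$.

- If $\theta$ is not a fixpoint, the sequence ends or enters an immediate subterm, and then stays there. This step advances time by at most 1.
- If $\theta=\min(X,\theta')$, any visit to $\theta$ after time $t_j+C$ would be stale. After its last visit to $\theta$, the sequence stays inside $\theta'$.

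In both cases the induction hypothesis gives the claim.

Expand the initial goal, stopping each branch at its first stale goal. By the claim, the expansion stays within time $T=2+|\psi|C$. It is finite, since every recursion consumes an event. If $\beta$ consists of $o$ up to time $T$, the expansion depends only on $\mathbf i$. Lemma 6.2 then gives $n^k=O(n)$, a contradiction. ∎

### 6.3 Two Clocks

**Theorem 6.5.** *There is a two-clock formula whose satisfaction can be monitored soundly and completely by an algorithm, but by no finite monitor.*

*Proof.* Let $\mathit{Act}=\{\#,0,1\}$. We use MTL and TPTL notation, compiled into $T^{lin}$ as in [1]. Operators are strict unless marked with $\le$. Put

$$\mathsf{Reg}=\#\wedge\square^{\le}\Big(\bigcirc_{>0}\top\ \wedge\ x.\bigcirc y.\Diamond^{\le}\big(x=1\wedge\bigcirc(y=1)\big)\ \wedge\ \big(\#\Rightarrow(\neg\#)\,\mathcal U_{=1}\,\#\big)\Big).$$

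Under $\mathsf{Reg}$, timestamps strictly increase, and adjacent events have adjacent counterparts one time unit later. The actions therefore spell $\#r_0\#r_1\cdots$, where the $r_j$ are bit strings of one length and corresponding bits share a track. Every violation of $\mathsf{Reg}$ shows in a finite prefix. We read the $r_j$ as binary numbers, and define

$$\begin{aligned}
\mathsf{Dec}&=\Diamond\Big(\#\wedge\big(((0\wedge\Diamond_{=1}0)\vee(1\wedge\Diamond_{=1}1))\ \mathcal U\ (1\wedge\Diamond_{=1}0)\big)\Big),\\
\mathsf{One}&=\mathsf{Some}\big(\max(Z,\langle1\rangle\mathsf{tt}\wedge\mathsf{Next}(Z))\big),\\
\mathsf{Lim}&=\big((1\wedge\mathsf{One})\vee(0\wedge\neg\mathsf{One})\big)\ \mathcal U\ \big(\#\vee(0\wedge\mathsf{One})\big).
\end{aligned}$$

Under $\mathsf{Reg}$, the formula $\mathsf{Dec}$ says that $r_{j+1}<r_j$ for some $j\ge1$. If $\mathsf{Dec}$ fails, the sequence $r_1\le r_2\le\cdots$ is eventually constant, and $\mathsf{Lim}$ says that its limit is at least $r_0$.

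Let $\chi=\neg\mathsf{Reg}\vee\mathsf{Dec}\vee\mathsf{Lim}$. A word satisfies $\chi$ iff it violates $\mathsf{Reg}$, or there is $j\ge1$ with $r_{j+1}<r_j$ or $r_j\ge r_0$. An algorithm that watches for these three events is sound and satisfaction complete.

Suppose that $\chi$ has a finite monitor with $s$ states and $K$ registers. Use strings of length $n$, and place events at the multiples of $1/(n+1)$. Over all $r_0$, at most $s(n+1)^K$ threads can occur after $\#r_0$.

For $0\le t<2^n$, let $\beta_t$ be a continuation that lists $0,1,\dots,t$ with repetitions, and then repeats $t$ forever. Choose $\beta_{t+1}$ to share so long a prefix with $\beta_t$ that each of those threads accepting $\beta_t$ also accepts $\beta_{t+1}$.

The word $\#r_0\beta_t$ satisfies $\chi$ iff $r_0\le t$. So the set of accepting threads grows strictly with $t$. Hence $2^n-1\le s(n+1)^K$ for all $n$, a contradiction. ∎

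## 7 Related Work

The closest work is that of Amara et al. [1], which supplies the logic and the question. Their maximality theorems are relative to Mon, and Theorem 6.4 shows that this qualification cannot be dropped. Their approach follows the untimed theory of Aceto et al. [3]. For LTL, Chang, Manna and Pnueli [6] showed that semantic and syntactic safety have the same expressive power. For data words, Aceto et al. [4] show that no decidable fragment of their μ-calculus captures all its monitorable properties.

Kupferman and Vardi [11] observed that a safety formula can be violated without any prefix exhibiting the violation syntactically. Ho, Ouaknine and Worrell [9] build timed monitors that detect such syntactic, or *informative*, prefixes. Theorem 5.9 assumes only that good prefixes exist.

Grosen et al. [7] study timed monitorability in the sense of Pnueli and Zaks, with verdicts issued at the earliest possible moment. They prove it undecidable for nondeterministic timed Büchi automata. Our monitors may be late, but they detect every satisfying execution.

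Several of our tools are known. Region words ordered by Higman's lemma are due to Ouaknine and Worrell [14] and to Lasota and Walukiewicz [12]. Well-quasi-order arguments that account for time divergence, like that of Lemma 5.3, appear in [15, 16]. Those papers decide satisfiability for syntactic safety classes, whereas universality is already undecidable for one-clock Büchi automata [2].

Leftmost subword occurrences are familiar from the theory of piecewise testable languages [17]. The game of Section 5.3 resembles the existential pebble game [10]. The stacking of time units in Appendix A comes from Ouaknine, Rabinovich and Worrell [13]. To our knowledge, Lemma 5.4, Proposition 5.5 and the theorems of this paper are new.

## 8 Conclusion

Over time-divergent words, finite alternating monitors with timestamp registers can monitor every one-clock property that can be monitored at all. The number of registers cannot be bounded, recursion without arguments is not enough, and the result does not extend to two clocks.

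Two questions remain. For which classes of one-clock formulae can the finite monitor be computed? And how fast does the required number of registers grow with the size of the formula?

## A Proof of Lemma 5.6

Let $p=\pi{\restriction}N$ have events $1,\dots,n$, and take its origin to be time 0. We express the required condition in monadic second-order logic (MSO), turn it into a regular condition, and evaluate that with a finite monitor.

**An MSO description.** The *points* are the events of $p$, together with one *old point* for each $y\in Y$. The old point of $y$ has time $-y$, or time $-c-1$ if $y=\infty$. Order the points chronologically, with old points first. Label each event with its action, and each old point with its rank in $Y$. The resulting structure also records the region $[t_j-t_i]$ whenever point $i$ precedes point $j$.

The elements of $Yp$ are the values $0\oplus(t_n-t_i)$, where $i$ ranges over the points. By the definition of $\mathrm{pre}_p$, a vector $v$ lies in $\mathrm{Poss}(Y,p)$ iff there are $2^Q$-valued labellings $e$ of the points and $s$ of the events such that:

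1. The map $0\oplus(t_n-t_i)\mapsto e(i)$ is a well-defined realisable vector on $Yp$.
2. For each point $i$, start from $z=e(i)$ and go backwards through the events $j$ after $i$, replacing $z$ with $\delta(a_j,[t_j-t_i],z,s(j))$. The result is $s(i)$ if $i$ is an event, and $v(y)$ if $i$ is the old point of $y$.

Condition 2 is expressible in MSO. For condition 1, recall that $u$ is realisable iff $u\sqsubseteq u$. By Lemma 5.2(3), this is a condition on at most $\kappa$ columns at a time. Whether two values $t_n-t_i,\ t_n-t_j\le c$ lie in the same column, and otherwise which column comes first, is determined by their regions and by that of $|t_j-t_i|$. So condition 1 is first order.

There are finitely many codes for $v$, and they determine whether $w\sqsubseteq v$. Hence one MSO sentence states that $w$ is a lower bound of $\mathrm{Poss}(Y,p)$.

**Stacking.** Split the points into *segments* by cutting before every event whose delay exceeds $c$. Each such event ends a round, so there are at most $N+1$ segments. The *origin* of the first segment is 0. The origin of any other segment is the time of its first event.

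Relative to its origin, every point has a time in $[-c-1,N(c+1)]$. Call the integer part of this time the *row* of the point, and its fractional part the *phase*.

Let $0\le\alpha\le\beta\le1$, and let $A$ be a set of points of one segment with phases in $[\alpha,\beta)$. The word $\mathrm{stack}(A,\alpha,\beta)$ lists $A$ by increasing phase, breaking ties chronologically. Each point is written as its label and row. A separator is inserted wherever the phase increases, counting $\alpha$ as the phase before the first point and $\beta$ as the phase after the last. The *stack* of a segment $A$ is $\mathrm{stack}(A,0,1)$.

The structure above is first-order definable in the word formed by the stacks of the segments, joined with a fresh delimiter. Within a segment, rows and the order of the stack determine chronology and the regions of differences. Across segments, all differences exceed $c$.

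MSO defines only regular languages of finite words [5]. So there is a morphism $h$ into a finite monoid such that our condition depends only on the sequence of $h$-images of the stacks.

**Evaluation.** A *task* $(i,\alpha,\beta,\mu)$ for a segment asserts that

$$h(\mathrm{stack}(A,\alpha,\beta))=\mu,$$

where $A$ is the set of unread points of the segment with row at least $i$ and phase in $[\alpha,\beta)$. Its *slot* is the interval $[i+\alpha,i+\beta)$, relative to the origin. The task treats the next point as follows.

- **The point is outside the segment.** Then $A$ is empty. Prover wins iff $\mu=h(\mathrm{stack}(\emptyset,\alpha,\beta))$.
- **The point is in the segment, before the slot.** It is not in $A$, and the task skips it.
- **The point is in the segment, after the slot.** Increasing $i$ by one leaves $A$ unchanged. The task does so and treats the same point again.
- **The point is in the segment and in the slot.** Let it have phase $\gamma$ and letter $b$. Prover chooses $\mu_1,\mu_2$ with $\mu=\mu_1h(b)\mu_2$, and loses if there are none. Refuter continues with $(i+1,\alpha,\gamma,\mu_1)$ or with $(i,\gamma,\beta,\mu_2)$.

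In the last case, every point of $A$ with phase below $\gamma$ lies in a row after $i$, and the current point is the first one of phase $\gamma$. The stack is therefore the stack of the first new task, followed by $b$, followed by the stack of the second. By induction on the number of unread points, Prover wins a task iff its assertion is true.

A task needs only finitely many states and registers. Rows are bounded. Each of $\alpha$ and $\beta$ is represented by a stored time and an integer offset, so comparisons with the slot are guards. Each thread also keeps the time of the last event, the time at which the last round ended, and the number of completed rounds up to $N$. These tell it when its segment ends and when $p$ ends. The old points are available from the registers, and are processed before the first event.

Finally, a main thread has Prover announce a value $\mu$ at the start of each segment. Refuter may challenge it by running the task $(-c-1,0,1,\mu)$ on that segment. If he never does, the main thread checks at the end of $p$ that the announced values satisfy the regular condition. Prover wins exactly when $w$ is a lower bound of $\mathrm{Poss}(Y,p)$. ∎
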